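# What Is One Audit Label Worth? Finite Budgets for General Tasks under Selective Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A label recovered from a selectively withheld pool can be far more informative than a fresh case. How much more? An outcome-aware adversary withholds a fraction $\beta$ of an iid cohort, and an auditor truthfully recovers $k$ cases. When pending cases show nothing, we prove a ceiling for every model and every testing or bounded squared-error task: each query can be replaced by $O(1/\beta^2)$ fresh cases and as many selection-biased ones, at a factor two in risk. We nearly attain this ceiling in Gaussian location models and in product Bernoulli models with means bounded away from zero and one, in every dimension. There, any estimator with risk $\alpha$ on $m$ complete cases becomes an audit with risk $2\alpha$, using $O(\beta^2\log^2(e/\beta)\,m+\log(1/\alpha))$ queries on a cohort of order $m\log(e/\beta)$. For all tasks in these models whose parameters lie close enough together to be concealed, the budget is therefore $\beta^2$ times the ordinary sample complexity, up to logarithms and constant changes in risk. Finally, we treat any two compact convex hypotheses on a finite space, with the features of pending cases visible. At error level $\delta$, with at least a constant multiple of $\log(1/\delta)$ labels pending, an explicit criterion determines the feasible cohort sizes and budgets up to universal constant factors and $O(\log(1/\delta))$ queries.

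## 1 Introduction

An evaluator who suspects that inconvenient labels are being held back can pay to recover some of them. How many should be bought? Anonymous (2026) made this a minimax problem. An adversary inspects a cohort of $n$ cases, withholds $b$ labels, and commits to that choice. The auditor then privately queries $k$ of them. That paper finds the exact limiting power for one binary error rate, with fixed $k$, a fixed risk gap, and no features. It leaves a general finite-budget formula open.

Evaluation often involves more than one error rate. One may compare many metrics, scan for a sparse failure, or estimate a nonlinear summary. With complete data, such problems have a large literature. Reusing it calls for an exchange rate between recovered labels and ordinary observations.

Put $\beta=b/n$. Completing a random subcohort of size $m$ takes about $\beta m$ queries, so a query always buys about $1/\beta$ complete cases. For a bounded mean, the follow-up estimator of Hansen and Hurwitz (1946) has variance $O(1/n+\beta^2/k)$, which suggests the better rate $1/\beta^2$. That calculation concerns one linear statistic. It does not show that $1/\beta^2$ is a limit. Nor does it show that a nonlinear, high-dimensional task can attain this rate when the mask depends on the whole cohort.

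We show that the limit is universal, and that in standard high-dimensional models every task attains it up to logarithms. Both proofs convert one procedure into another without examining what the procedure computes. In other models the rate can be as low as $1/\beta$, and visible features give the auditor further options. For convex hypotheses we determine how these effects combine.

**Contributions.** (i) A ceiling of $O(1/\beta^2)$ ordinary cases per query for all models, bounded squared-error tasks and adaptive audits without features (Theorem 1). (ii) A dimension-free reduction for models with a hypercontractive resampling kernel, giving a nearly tight budget law for concealable Gaussian and product Bernoulli tasks (Theorem 2, Corollary 1). (iii) A finite-budget criterion, tight up to universal constants, for convex hypotheses on finite spaces with visible features (Theorem 3).

## 2 Experiment and Risks

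Cases $Z_1,\dots,Z_n$ are iid from an unknown $P\in\mathcal P$ on a standard Borel space $\mathcal Z$. Fix $1\le b\le n$. A *mask* is any randomized rule that sees $P$ and the cohort and declares at most $b$ cases pending. The *ledger* lists the pending positions and the values of all other cases. An *audit* reads the ledger and queries at most $k$ distinct pending cases, using a private seed. Answers are truthful. The audit is *nonadaptive* if its queries do not depend on earlier answers. Requiring exactly $b$ pending cases gives the same minimax values, since the auditor can pad the pending set (Anonymous, 2026, Proposition 4).

A *task* is a map $g$ from $\mathcal P$ into a closed convex set $\mathcal A$ of diameter at most one in a separable Hilbert space. Estimators take values in $\mathcal A$. Define

$$R_{\rm aud}(n,b,k)=\inf_{\text{audits}}\ \sup_{P,\ \text{masks}}\ \mathbb E\|\hat g-g(P)\|^2 .$$

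Every composite testing problem is a task with $g\in\{0,1\}$ and $\mathcal A=[0,1]$. Its minimax error probability lies between the minimax risk and four times that risk.

We compare audits with two experiments that involve no queries.

- $R_{\rm full}(m)$ is the minimax risk from $m$ complete iid cases.
- $R^{\gamma}_{\rm mix}(m,n')$ is the minimax risk from $m$ complete cases and $n'$ independent *biased* cases. The biased cases are iid from an unknown law $\mu$ with $(1-\gamma)\mu\le P$.

A task is *concealable* when the adversary can make the ledger look nearly the same under every $P$. We measure this by

$$\zeta=\inf_{\mu}\ \sup_{P\in\mathcal P}\ \big((1-\beta/2)\mu-P\big)_+(\mathcal Z),$$

where $\mu$ ranges over probability laws. For two error rates, $\zeta=0$ exactly when their gap is at most $\beta/2$. Up to that factor two, this is the above-critical regime of Anonymous (2026).

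Table 1: What each main result needs.

| Result | Model | Target | A pending case shows |
|---|---|---|---|
| Theorem 1 | Arbitrary | Any task | Nothing |
| Theorem 2 | Has a blender (Section 3) | Any task | Nothing |
| Theorem 3 | Arbitrary finite space | Two convex hypotheses | Its features |

## 3 The exchange rate for arbitrary tasks

**Theorem 1 (Universal ceiling).** *For every task and every $n,b,k$, put $m=k\lceil4/\beta^2\rceil$. Then*

$$R^{\beta/2}_{\rm mix}(m,n+m)\le 2R_{\rm aud}(n,b,k),\tag{1}$$

$$R_{\rm full}(\min\{m,n\})\le 2R_{\rm aud}(n,b,k)+3n\zeta.\tag{2}$$

**Why no structure is needed.** If the ledger is made to follow $\mu$, a queried case follows $H=(P-(1-\beta)\mu)/\beta$. We make no attempt to generate a draw from $H$. Instead we substitute empirical measures for $P$ and $\mu$ in this formula. The result is a signed measure with mean $H$. With $4/\beta^2$ cases of each kind, its covariance is dominated by that of one real draw. This domination survives products, so integrating the audit's output against $k$ such measures cannot increase its mean squared error. Appendix A gives the proof.

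**Attainment needs an assumption.** Compare error rates $0$ and $\epsilon\le\beta/2$. About $1/\epsilon$ complete cases suffice. If every error is withheld, the pending error rate is $\epsilon/\beta$, so about $\beta/\epsilon$ queries are necessary. The exchange rate is only $1/\beta$, because a few cases carry all the evidence. The next definition rules this out.

For $q\ge2$ and an integer $r\ge1$, a *$(q,r)$-blender* for $\mathcal P$ is a Markov kernel $K$ from $\mathcal Z^r$ to $\mathcal Z$ such that, for all $P\in\mathcal P$ and bounded $f$,

$$P^rK=P,\qquad \|Kf\|_{L_q(P^r)}\le\|f\|_{L_2(P)}.\tag{3}$$

It turns $r$ cases into one synthetic case that has the correct law and depends only weakly on its inputs.

**Proposition 1 (Dimension-free blenders).** *The family $\{N(\theta,I_d)\}$ has a $(q,r)$-blender whenever $r\ge q-1$. A family of product laws on finite alphabets, with every coordinate probability at least $\nu$, has one whenever $r\ge(q-1)/\nu$.*

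**Theorem 2 (Any estimator can be audited).** *Suppose $\mathcal P$ has a $(q,r)$-blender and $n\ge10rm$. For every estimator $F$ on $m$ complete cases and every $k$, there is a nonadaptive audit with at most $k$ queries such that, for every $P\in\mathcal P$ and every mask,*

$$\mathbb E\|\hat g-g(P)\|^2\le\mathbb E_{P^m}\|F-g(P)\|^2+\exp\big\{175\,m\,(r\beta)^{2-2/q}-k\big\}.\tag{4}$$

The comparison holds separately at each $P$. Any adaptation of $F$ to easy instances is therefore inherited, up to the last term.

**Attaining procedure.** Privately shuffle the cohort into blocks of size $r$, and pair each primary block with a reserve. Smooth $F$ by averaging and blending its inputs. If a primary block contains a pending case, complete its reserve and use the reserve in its place. With a small probability, also complete the primary block and apply an inverse-probability correction.

The adversary may hide precisely the cases that matter most to $F$, including cases that matter only jointly. Hypercontractivity limits how much any small selection can matter, at every interaction order. Appendix B shows that the resulting variance terms sum to at most the original risk.

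### 3.1 The budget law

Let $m_\star(\alpha)=\min\{m:R_{\rm full}(m)\le\alpha\}$ and $\Lambda=\log(e/\beta)$.

**Corollary 1 (Budget law).** *Consider any task over a family of laws $N(\theta,I_d)$, with $\nu=1$, or over product Bernoulli laws with means $\theta\in[\nu,1-\nu]^d$. Let $0<\alpha<1$.*

*(a) If $n\ge30\Lambda m_\star(\alpha)/\nu$, then $R_{\rm aud}(n,b,k)\le2\alpha$ whenever*

$$k\ \ge\ 4300\,\nu^{-2}\Lambda^2\beta^2\,m_\star(\alpha)+\log(1/\alpha).$$

*(b) If all parameters lie within Euclidean distance $\nu\beta/\sqrt{32\log(9n/\alpha)}$ of one of them, then $R_{\rm aud}(n,b,k)\le\alpha/3$ requires*

$$k\ \ge\ \beta^2m_\star(\alpha)/5 .$$

The dimension and the target enter only through $m_\star$. For example, testing $\theta=0$ against $\|\theta\|=\epsilon\le1$ in the Gaussian model has $m_\star\asymp\sqrt d/\epsilon^2$ at small constant risk (Ingster and Suslina, 2003). Under the corollary's conditions on $n$ and $\epsilon$, its audit budget is of order $\beta^2\sqrt d/\epsilon^2$, up to a factor $\Lambda^2$.

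Concealability can be dropped when missingness acts case by case. Let $R_{\rm ind}(n,\beta,k)$ be the minimax audit risk when each case is independently pending with probability $w(Z_i)$, for an unknown $w$ with $\int w\,dP=\beta<1$.

**Corollary 2 (Independent nonignorable missingness).** *Under the assumptions of Theorem 2, for every task and every $n'$, with $m_1=k\lceil4/\beta^2\rceil$,*

$$R^{\beta/2}_{\rm mix}(m_1,n+m_1)\le R_{\rm ind}(n,\beta,k)\le R^{\beta}_{\rm mix}(m,n')+e^{175m(r\beta)^{2-2/q}-k}+\mathbb P\{\mathrm{Bin}(n-10rm,1-\beta)<n'\}.$$

## 4 What changes with concentrated evidence and visible features?

Now let $Z=(X,Y)$ range over an arbitrary finite set $\mathcal X\times\mathcal Y$. The ledger also shows $X_i$ for every pending case. We test $P\in\mathcal P_0$ against $P\in\mathcal P_1$, where both sets are nonempty, compact and convex. This covers a threshold on any expected loss, together with linear side constraints such as moment bounds or the accuracy of a proxy. Write $\mathrm{Err}(n,b,k)$ for the minimax error probability over audits, laws and masks.

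For a pair $(P,Q)$, put $\Delta=Q-P$ and $W=P+Q$. Write $\Delta(x)$ and $W(x)$ for their sums over $y$, and read $0/0$ as zero. Define

$$d(x)=\sum_y\frac{\Delta(x,y)^2}{W(x,y)},\qquad D=\sum_xd(x),\qquad A_t=\sum_x\frac{\Delta(x)^2}{W(x)}+\sum_x\Big(d(x)-\frac{W(x)}t\Big)_+ .$$

For $\eta>0$, let $\tau\ge0$ be the least number with $\sum_z(|\Delta|-\tau W)_+\le\eta$. Let $f_\eta$ be $\Delta/W$ clipped to $[-\tau,\tau]$, and put $D_\eta=\sum_zWf_\eta^2$. Thus $D_\eta$ is what remains of $D$ after the most revealing discrepancy of total mass $\eta$ is removed.

Fix $0<\delta\le1/8$, put $\ell=\log(1/\delta)$, and set

$$I(t)=\inf_{P\in\mathcal P_0,\ Q\in\mathcal P_1}\Big\{\frac n\ell\,D_{\beta/\sqrt t}+\frac t\beta\,D+\frac n\ell\,A_t\Big\}.\tag{5}$$

**Theorem 3 (Finite budgets for convex hypotheses).** *There are universal constants $c>0$ and $t_0$ such that the following holds for $1\le t\le b/\ell$.*

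*(a) If $I(t)\ge400$ and $k\ge700\,t\ell$, then a nonadaptive audit with an additive test statistic has error at most $\delta$.*

*(b) If $t\ge t_0$, $I(t)<c$ and $k\le c\,t\ell$, then $\mathrm{Err}(n,b,k)>\delta$. For $t=b/\ell$, the restriction on $k$ can be dropped.*

*Part (a) also holds for dependent cohorts whose averaged conditional law $n^{-1}\sum_i\mathrm{Law}(Z_i\mid Z_{<i})$ lies in the hypothesized class almost surely.*

Multiplying $n$, $b$ and $t$ by a common factor above one multiplies $I$ by at least that factor. So suppose $b\ge t_0\ell$ and some adaptive audit succeeds with $k$ queries. Then the audit in (a) succeeds with $O(k+\ell)$ queries on a cohort of size $O(n)$, at the same $\beta$.

**What do the three terms mean?** Think of $k$ as $t\ell$. The first term is the evidence available to a clipped robust test at contamination $\beta/\sqrt t$ instead of $\beta$. The second is the evidence in $k/\beta$ complete cases. The third is the evidence in the features and in labels selected by their features. Part (b) says that these three uses of an audit exhaust its value, up to constants.

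**Why the converse needs a new mask.** Uniform extra withholding does not disguise rare, revealing cases. The adversary must add decoys that resemble them. It must also equalize the two pending probabilities at every feature value, because the pending features would otherwise expose the hypothesis. Finally, it must leave no pending feature value especially worth querying. Appendix D meets all three requirements at once.

### 4.1 When does an automatic judge save labels?

Let $Y$ be the true error indicator and $X$ a judge's binary verdict, with $\mathbb P(X\ne Y)\le e_0$. Test $\mathbb EY\le a$ against $\mathbb EY\ge a+\epsilon$. Let $k_\star$ be the least budget with minimax error at most $\delta$.

**Corollary 3.** *If $2\epsilon\le e_0\le a\le1/2$, $n\ge3200\,\ell/\epsilon^2$ and $b\ge\ell$, then, with universal constants,*

$$k_\star+\ell\ \asymp\ \ell\Big(1+\frac{\beta\min\{\beta,e_0\}}{\epsilon^2}\Big).$$

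In this regime, a judge lowers the order of the budget only once its error rate falls below the missing fraction.

## 5 Intellectual lineage and scope

**Selective audits and follow-up sampling.** The protocol, and the strategy of making ledgers agree across hypotheses, come from Anonymous (2026). The dependent class in Theorem 3 extends that paper's predictable-risk class. Its exact constants and finite certificates are sharper than our bounds for the one problem it treats. Subsampling nonrespondents and inverse-probability weighting are classical (Hansen and Hurwitz, 1946; Horvitz and Thompson, 1952). Levis et al. (2022) develop asymptotic inference for smooth functionals under double sampling. Theorems 1 and 2 are finite-sample, need no smoothness of the target, and allow masks that depend on the whole cohort. Feature-guided label acquisition is studied by Kossen et al. (2021) and Zrnic and Candès (2024).

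**Robust testing.** Clipping is due to Huber (1965). Reducing convex hypotheses to a hardest pair follows Le Cam (1986) and Goldenshluger et al. (2015). Vallinayagam et al. (2026) analyze simple hypotheses under subtractive contamination without queries, and show that sample complexity can be unstable in the contamination level. Canonne et al. (2023) show that sample-aware contamination can be polynomially more costly than independent contamination for a nonconvex test. The Gaussian concealment radius in Corollary 1 reflects the logarithmic rates of Ma et al. (2024). Combining a few trusted cases with many untrusted ones is the semi-verified model of Charikar et al. (2017).

**Tools.** The product step in Theorem 1 is a constructive relative of the $\chi^2$ characterization and tensorization of the less-noisy order (Makur and Polyanskiy, 2018). Integration against products of empirical measures is studied by Kuntz et al. (2021). Theorem 2 combines the orthogonal decomposition of Efron and Stein (1981) with hypercontractivity (Bonami, 1970; Nelson, 1973). Its Hölder step is the small-set argument familiar from Kahn et al. (1988). Our contributions are the two reductions between audits and ordinary samples, and criterion (5) with its matching mask.

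## 6 Conclusion and limitations

For a concealable task without features, a recovered label is worth at most a constant times $1/\beta^2$ complete cases. In Gaussian and product Bernoulli models, every task nearly achieves this rate. For convex hypotheses with features, (5) gives the budget up to constants.

**Remaining gaps.** We do not know whether the factor $\log^2(e/\beta)$ is necessary. For tasks that are neither concealable nor convex, our bounds against cohort-aware masks need not match. Theorem 1 does not cover visible features.

**Design scope.** All results assume truthful answers, a committed mask and one deadline. The constants are large and unoptimized. The reductions may evaluate the original procedure exponentially many times, so they bound label cost rather than running time.

## A Proof of the universal ceiling

### A.1 Signed substitutes for real cases

**Lemma 1.** *Let $H$ be a probability law. Let $\hat H_1,\dots,\hat H_k$ be independent random signed measures of bounded total variation, with $\mathbb E(\hat H_jf)^2\le Hf^2$ for all bounded real $f$. Then every bounded Hilbert-valued $G$ satisfies*

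$$\mathbb E\|(\hat H_1\otimes\dots\otimes\hat H_k)G\|^2\le\int\|G\|^2\,dH^k .$$

*Proof.* By summing over an orthonormal basis, we may take $G$ real. Condition on $\hat H_2,\dots,\hat H_k$. Apply the hypothesis to $f(z)=(\hat H_2\otimes\dots\otimes\hat H_k)G(z,\cdot)$. Fubini's theorem and induction finish the proof. □

### A.2 Proof of (1)

Fix an audit with worst-case risk $R$, and a pair with $P\ge(1-\beta/2)\mu$. Then $H=(P-(1-\beta)\mu)/\beta$ is a probability law with

$$\mu\le2H,\qquad P=(1-\beta)\mu+\beta H\le2H .\tag{6}$$

Mark each position independently with probability $\beta$. Draw marked cases from $H$ and the others from $\mu$. The cohort is iid $P$, and the conditional law of the marks given the cohort is a randomized rule available to the adversary. Withhold the marked cases if there are at most $b$ of them, and nothing otherwise.

The first event has probability at least $1/2$, since an integer binomial mean is a median (Kaas and Buhrman, 1980). Condition on it. The pending set then has a law free of $(P,\mu)$. Given that set, revealed cases are iid $\mu$ and pending cases are independently iid $H$. Whichever distinct positions the audit selects, its successive answers are iid $H$.

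Its output is therefore $F(\omega;Z_1',\dots,Z_k')$, where $\omega$ comprises the ledger and seed, and the $Z_j'$ are iid $H$ independent of $\omega$. Unused answers are ignored. The function $F$ depends only on the audit, and

$$\mathbb E\|F(\omega;Z')-g(P)\|^2\le2R.\tag{7}$$

In the mixed experiment, generate $\omega$ from $n$ biased cases. Put $s=\lceil4/\beta^2\rceil$. Split the remaining data into $k$ groups, each with $s$ complete and $s$ biased cases. Let $\hat P_j$ and $\hat\mu_j$ be their empirical measures, and set

$$\hat H_j=\big(\hat P_j-(1-\beta)\hat\mu_j\big)/\beta .$$

This measure has total mass one and mean $H$. By (6), $\mathrm{Var}_Pf\le P(f-Hf)^2\le2\mathrm{Var}_Hf$, and likewise for $\mu$. Hence

$$\mathrm{Var}(\hat H_jf)\le\frac{4\,\mathrm{Var}_Hf}{s\beta^2}\le\mathrm{Var}_Hf ,$$

which is the hypothesis of Lemma 1.

Output the projection onto $\mathcal A$ of $(\hat H_1\otimes\dots\otimes\hat H_k)F(\omega;\cdot)$. Apply Lemma 1 to $F(\omega;\cdot)-g(P)$, conditionally on $\omega$. By (7), the risk is at most $2R$. □

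### A.3 Proof of (2)

If $m>n$, use the empty mask. Otherwise fix $\zeta'>\zeta$ and a law $\mu$ for which the supremum defining $\zeta$ is at most $\zeta'$. For $P\in\mathcal P$, put

$$V=(P-(1-\beta/2)\mu)_+,\qquad P^\circ=(1-\beta/2)\mu+\frac\beta2\,\frac{V}{V(\mathcal Z)} .$$

Since $\beta/2\le V(\mathcal Z)\le\beta/2+\zeta'$, the total variation distance between $P$ and $P^\circ$ is at most $\zeta'$.

The mask built from $(P^\circ,\mu)$ is also legal under $P$. Under that mask and $(P^\circ)^n$, the audit's expected loss against $g(P)$ is thus at most $R+n\zeta'$. Run the construction of A.2, generating the biased cases from the known $\mu$. Its expected loss is at most $2(R+n\zeta')$ under $(P^\circ)^m$. Under $P^m$ it is at most $m\zeta'\le n\zeta'$ larger. Let $\zeta'\downarrow\zeta$. □

## B Proof of the attaining reduction

### B.1 Tensorization and Proposition 1

If Markov operators $K_1,K_2$ have $L_2\to L_q$ norm at most one, so does $K_1\otimes K_2$. Indeed, let $K_2$ act on the second argument, with input variable $a_2$. Then

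$$\|(K_1\otimes K_2)f\|_q\le\big\|\,\|K_2f\|_{L_2(z_1)}\big\|_{L_q(a_2)}\le\big\|\,\|K_2f\|_{L_q(a_2)}\big\|_{L_2(z_1)}\le\|f\|_2 .\tag{8}$$

The middle step is Minkowski's inequality, which uses $q\ge2$.

For Gaussians, output the average of the $r$ inputs plus independent $N(0,(1-1/r)I_d)$ noise. The output has law $N(\theta,I_d)$ and correlation $r^{-1/2}$ with the average in each coordinate. Nelson (1973) shows that Gaussian smoothing with squared correlation at most $1/(q-1)$ has $L_2\to L_q$ norm one. This gives (3).

For one finite alphabet, output a uniformly chosen input. Then $Kf=Pf+r^{-1}\sum_i(f(Z_i)-Pf)$. Rio (2009) proves $\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2$ whenever $\mathbb E[V\mid U]=0$. Iterating gives

$$\|Kf\|_q^2\le(Pf)^2+\frac{q-1}r\|f-Pf\|_\infty^2\le(Pf)^2+\frac{q-1}{r\nu}\mathrm{Var}_Pf\le Pf^2 .$$

For a product law, blend each coordinate independently and use (8). □

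### B.2 The audit

Put $u=r\beta$. If $u>1$, then (4) is trivial for $k<m$, and for $k\ge m$ we can complete the first $m$ cases. So assume $u\le1$, and put $\rho=u^{1-2/q}\in[u,1]$. By Jensen's inequality, we may take $F$ nonrandomized.

Divide $5m$ slots into $m$ groups of five. Let $F'(z_1,\dots,z_{5m})$ be the average of $F$ over the $5^m$ ways of taking its $i$th argument from the $i$th group. Put $G=K^{\otimes5m}F'$, a function of $5m$ blocks of $r$ cases.

Permute the cohort uniformly with the private seed. Give slot $j$ a primary block $A_j$ and a reserve block $A_j'$, all disjoint. This uses $10rm$ cases. Let $C_j$ and $C_j'$ count their pending cases, and put $\tau_j=\mathbf 1\{C_j>0\}$. Draw independent $\xi_j\sim\mathrm{Bernoulli}(\rho)$.

If $\tau_j=1$, query the pending cases of $A_j'$. If also $\xi_j=1$, query those of $A_j$. Form

$$\sigma_j=\delta_{A_j}+\tau_j(\xi_j/\rho-1)(\delta_{A_j}-\delta_{A_j'}).$$

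This measure is observable, because it equals $\delta_{A_j'}$ when $\tau_j=1$ and $\xi_j=0$. Output the projection onto $\mathcal A$ of $(\bigotimes_j\sigma_j)G$.

The number of planned queries is $N=\sum_j(\xi_jC_j+\tau_jC_j')$. It is known before any query is made. If $N>k$, query nothing and output a fixed point of $\mathcal A$.

We use two facts about the shuffle.

1. Unconditionally, all blocks are iid $P^r$, because the permutation is independent of the cohort.
2. Given the cohort and pending set, the pending indicators of the permuted positions are negatively associated, with means at most $\beta$. Thus, for nonnegative increasing functions of disjoint sets of indicators, the expected product is at most the product of the expectations (Joag-Dev and Proschan, 1983).

### B.3 Risk

It suffices to treat one Hilbert coordinate. Subtract $g(P)$ from $F$, $F'$ and $G$; this is consistent because each $\sigma_j$ has mass one. For a set $J$ of slots, put $\tau_J=\prod_{j\in J}\tau_j$ and

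$$D_J=\Big[\bigotimes_{j\in J}(\delta_{A_j}-\delta_{A_j'})\bigotimes_{j\notin J}\delta_{A_j}\Big]G .$$

The variables $\xi_j/\rho-1$ are centered, have variance at most $1/\rho$, and are independent of each other and of everything else. Fact 2 gives $\mathbb E\tau_J\le u^{|J|}$. Expanding the product and applying Hölder's inequality,

$$\mathbb E\Big[\Big(\bigotimes_j\sigma_j\Big)G\Big]^2\le\sum_J\rho^{-|J|}\,\mathbb E[\tau_JD_J^2]\le\sum_J\rho^{-|J|}u^{|J|(1-2/q)}\|D_J\|_q^2=\sum_J\|D_J\|_q^2.\tag{9}$$

No independence between $\tau_J$ and $D_J$ was used. By Fact 1, the right side does not depend on the mask.

Let $E_j$ integrate out argument $j$, and put $L_J=\prod_{j\in J}(\mathrm{Id}-E_j)$. Differences annihilate constants, so replacing $G$ by $L_JG$ leaves $D_J$ unchanged. Hence $D_J$ is a signed sum of $2^{|J|}$ variables, each distributed as $L_JG(A_1,\dots,A_{5m})$. Since $P^rK=P$, we have $L_JG=K^{\otimes5m}L_JF'$. By (3) and (8),

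$$\|D_J\|_q\le2^{|J|}\|L_JF'\|_2 .$$

Write $F'=\sum_UF'_U$ for the orthogonal decomposition with $F'_U=L_U\prod_{j\notin U}E_jF'$. Then $\|L_JF'\|_2^2=\sum_{U\supseteq J}\|F_U'\|_2^2$. So (9) is at most

$$\sum_U\sum_{J\subseteq U}4^{|J|}\|F_U'\|_2^2=\sum_U5^{|U|}\|F_U'\|_2^2 .$$

Decompose $F=\sum_VF_V$ in the same way. Each $F_V$ produces $5^{|V|}$ distinct components of $F'$. Each has order $|V|$ and squared norm $25^{-|V|}\|F_V\|_2^2$. The last sum therefore equals $\sum_V\|F_V\|_2^2$, which is the original risk.

### B.4 Budget

Fact 2 gives $\mathbb Ee^{C_j}\le(1+(e-1)\beta)^r\le1+5u\le6$, and the same bound for $C_j'$. Also

$$e^{\xi_jC_j+\tau_jC_j'}=1+(e^{\xi_jC_j}-1)e^{C_j'}+\tau_j(e^{C_j'}-1).$$

Condition on the $\xi_j$. Apply Fact 2 across slots, and then to the two products in this identity. Averaging over the $\xi_j$ and using $u\le\rho$ gives

$$\mathbb Ee^N\le(1+30\rho u+5u^2)^{5m}\le\exp(175\,m\rho u).$$

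Thus $\mathbb P(N>k)\le\exp(175mu^{2-2/q}-k)$. The loss on this event is at most one. On its complement, projection cannot increase the loss. Together with B.3, this proves Theorem 2. □

### B.5 Corollaries 1 and 2

For Corollary 1(a), take $q=2\Lambda$ and $r=\lceil q/\nu\rceil\le3\Lambda/\nu$. Then $(r\beta)^{2-2/q}\le e\,r^2\beta^2$, and $175\cdot9e<4300$.

For (b), let $\mu$ be the law at the central parameter. Let $P$ have parameter at distance $h\le\nu\beta/\sqrt{32L}$ from it, where $L=\log(9n/\alpha)$. Put $S=\log(dP/d\mu)$. Then

$$\big((1-\beta/2)\mu-P\big)_+(\mathcal Z)\le\mu(S<-\beta/2).$$

In the Gaussian case, $S\sim N(-h^2/2,h^2)$ under $\mu$. In the Bernoulli case, $S$ is a sum of independent terms bounded in absolute value by $|h_j|/\nu$, where the $h_j$ are the coordinate differences. Bounding each Kullback–Leibler divergence by $\chi^2$ shows that its mean is at least $-2h^2/\nu$.

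In both cases the mean is at least $-\beta/4$. The Gaussian tail bound or Hoeffding's inequality gives

$$\mu(S<-\beta/2)\le\exp\{-\nu^2\beta^2/(32h^2)\}\le e^{-L}.$$

Hence $3n\zeta\le\alpha/3$. Now (2) gives $m_\star(\alpha)\le k\lceil4/\beta^2\rceil\le5k/\beta^2$.

The first inequality of Corollary 2 is the argument of A.2 with all marked cases withheld, so no conditioning is needed. For the second, set aside $10rm$ cases. Among the others, a $\mathrm{Bin}(n-10rm,1-\beta)$ number are revealed. These are iid from $\mu=(1-w)P/(1-\beta)$, which satisfies $(1-\beta)\mu\le P$. If fewer than $n'$ are revealed, output a fixed point.

Otherwise insert the first $n'$ of them into a mixed-experiment estimator, and condition on them. Apply B.2–B.4 to the cases set aside. Their pending indicators are now iid, so Fact 2 holds without conditioning on their values, and this is all those steps use. □

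## C Sufficiency for convex hypotheses

Let $Y_i$ be martingale differences with $|Y_i|\le1/\lambda$ and conditional variances $v_i$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(\lambda\sum Y_i-\lambda^2\sum v_i)$ is a supermartingale. Therefore

$$\mathbb P\Big\{\sum Y_i>\lambda\sum v_i+3\ell/\lambda\Big\}\le\delta^3.\tag{10}$$

**One score for all pairs.** Put $\eta=\beta/\sqrt t$ and $\rho=t\ell/b\le1$. Then $I(t)=(n/\ell)\inf(D_\eta+\rho D+A_t)$.

Consider tuples of functions $u(x)$, $f(z)$, $h(z)$ with values in $[-1,1]$, together with $\pi(x)\in[0,1]$ and $s(x,y)$ satisfying $|s|\le\pi$. These tuples form a compact convex set. Define

$$\psi=u+f+\rho h+s,\qquad v=u^2+f^2+\rho h^2+s^2/\pi+\pi/t,$$

$$\Phi=2\sum_z\Delta\psi-\sum_zWv-2\eta\|f\|_\infty .$$

The function $\Phi$ is continuous, concave in the tuple, and affine in $(P,Q)$. For a fixed pair, choose

$$u=\frac{\Delta(x)}{W(x)},\quad f=f_\eta,\quad h=\frac\Delta W,\quad\pi=\mathbf 1\{d(x)>W(x)/t\},\quad s=\pi h .$$

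Because $\sum_z(\Delta-Wf_\eta)f_\eta=\tau\eta$, this choice gives $\Phi\ge D_\eta+\rho D+A_t$. By the minimax theorem (Sion, 1958), a single tuple has $n\Phi\ge400\ell$ for all pairs. Fix it, and put

$$T_0=\max_{P\in\mathcal P_0}nP(\psi+v/2),\qquad T_1=\min_{Q\in\mathcal P_1}nQ(\psi-v/2).$$

Then

$$T_1-T_0\ge200\ell+n\eta\|f\|_\infty.\tag{11}$$

**The audit.** Put $\rho'=\min\{1,192\rho\}$ and $\omega=\min\{1,192t\ell/\sum_i\pi(X_i)\}$, with $\omega=1$ if the sum vanishes. For each pending $i$, draw independent $\xi_i\sim\mathrm{Bernoulli}(\rho')$ and $\xi_i'\sim\mathrm{Bernoulli}(\omega\pi(X_i))$. Query $i$ if either equals one. Compute

$$T=\sum_{\rm revealed}\psi(Z_i)+\sum_{\rm pending}\Big[u(X_i)+\frac{\xi_i}{\rho'}(f+\rho h)(Z_i)+\frac{\xi_i'\,s(Z_i)}{\omega\pi(X_i)}\Big].$$

Reject $\mathcal P_0$ if $T>(T_0+T_1)/2$.

If more than $k$ queries are planned, make none and accept. The expected number planned is at most $384t\ell$. So this event has probability at most $\exp\{384(e-1)t\ell-k\}\le\delta^3$.

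**Sampling error.** Condition on the cohort and pending set. The difference $T-\sum_i\psi(Z_i)$ splits into three centered sums. The first two vanish if $\rho'=1$. Apply (10) to each nonzero sum as follows.

| Part | Bound on increments | Bound on total variance | $\lambda$ | Resulting bound |
|---|---|---|---|---|
| $f$ | $\lVert f\rVert_\infty/\rho'$ | $b\lVert f\rVert_\infty^2/\rho'$ | $\rho'/(4\sqrt t\,\lVert f\rVert_\infty)$ | $n\eta\lVert f\rVert_\infty/2$ |
| $\rho h$ | $1/192$ | $\sum_i\rho h^2/192$ | $1$ | $\sum_i\rho h^2/8+3\ell$ |
| $s$ | $1/\omega$ | $\sum_is^2/(\omega\pi)$ | $\omega/8$ | $\sum_i(s^2/\pi+\pi/t)/8+24\ell$ |

The last row uses $1/\omega\le1+\sum_i\pi(X_i)/(192t\ell)$. With probability at least $1-3\delta^3$,

$$T\le\sum_i\varphi(Z_i)+n\eta\|f\|_\infty/2+27\ell,\qquad\varphi=\psi+v/8.$$

**Cohort error.** We have $|\psi|\le4$, $0\le v\le5$ and $\psi^2\le4v$. Hence $|\varphi|\le5$ and $\varphi^2\le9v$. Let $\bar P$ be the averaged conditional law. By (10) with $\lambda=1/24$, with probability at least $1-\delta^3$,

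$$\sum_i\varphi(Z_i)\le n\bar P(\psi+v/2)+72\ell .$$

If $\bar P\in\mathcal P_0$, these events give $T\le T_0+n\eta\|f\|_\infty/2+99\ell$. By (11), this is below the threshold. The same argument applied to $-T$ handles $\mathcal P_1$. Each error probability is at most $5\delta^3\le\delta$. This proves Theorem 3(a), including the dependent case. □

## D Necessity for convex hypotheses

Take $\kappa=1/100$, $K_0=2\cdot10^6$, $t_0=2K_0$ and $c=10^{-8}$. Put $\eta=\beta/\sqrt t$. Since $I(t)<c$, some pair satisfies

$$n(D_\eta+A_t)\le c\ell,\qquad tD\le c\beta .\tag{12}$$

Put $E=\Delta-Wf_\eta$. It has the sign of $\Delta$, with $|E|\le|\Delta|$ and $\sum|E|\le\eta$. In particular, $E_-\le P$ and $E_+\le Q$.

For finite measures, write $\mathsf h^2(R,R')=\sum(\sqrt R-\sqrt{R'})^2$. This is at most $\sum(R-R')^2/(R+R')$. For probability laws, the *affinity* $\sum\sqrt{RR'}$ equals $1-\mathsf h^2/2$.

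### D.1 The mask at one feature value

Withhold nothing at $x$ if $d(x)=0$ or $d(x)>2W(x)/t$. Such an $x$ contributes at most $2(d(x)-W(x)/t)_+$ to $\mathsf h^2$ between the two laws of one ledger entry.

Fix any other $x$. All sums in this subsection run over $y$, and $W$ without an argument means $W(x,y)$. Put

$$\varepsilon_x=\sum|E|,\qquad M=M(x)=\sqrt t\,\varepsilon_x+t\,d(x).$$

By Cauchy–Schwarz, $\varepsilon_x\le\sum|\Delta|\le W(x)\sqrt{2/t}$, so $M\le4W(x)$. Define

$$w=\min\Big\{1,\ \kappa\Big(\frac{\sqrt t\,|E|}{W}+\frac{M}{W(x)}\Big)\Big\},\qquad H_0=wP+(1-w)E_-,\qquad H_1=wQ+(1-w)E_+ .$$

The measures $H_j$ are the provisional withheld parts. The revealed parts are $R_0=P-H_0$ and $R_1=Q-H_1$.

**The revealed parts are close.** We have $R_1-R_0=(1-w)Wf_\eta$ and $R_0+R_1=(1-w)(W-|E|)$. Where $w<1$, we also have $|E|\le W/(\kappa\sqrt t)\le W/2$. Therefore

$$\mathsf h^2(R_0,R_1)\le2\sum Wf_\eta^2.\tag{13}$$

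**The withheld parts are diluted.** Note that $w\ge\kappa M/W(x)$ and $H_0+H_1=wW+(1-w)|E|$. Thus $\kappa M\le\sum(H_0+H_1)\le3\kappa M$. Moreover,

$$\chi:=\sum\frac{(H_1-H_0)^2}{wW}\le2d(x)+2\sum_{w<1}\frac{E^2}{wW}\le2d(x)+\frac{2\varepsilon_x}{\kappa\sqrt t}\le\frac{2M}{\kappa t}.$$

**Equalizing the pending probabilities.** Let $\sigma$ be the absolute difference between the masses of $H_0$ and $H_1$. Cauchy–Schwarz gives $\sigma^2\le3\kappa M\chi\le6M^2/t$. Under the hypothesis $j$ with the smaller withheld mass, move $G=\sigma R_j/\sum R_j$ from $R_j$ to $H_j$. Both withheld parts now have a common mass

$$m(x)\in[\kappa M/2,\ 3\kappa M].$$

The move is feasible. Indeed, $P(x)$ and $Q(x)$ are at least $0.4W(x)$, while $m(x)\le0.12W(x)$. So both revealed masses stay above $W(x)/4$.

It follows that $G\le4\sigma W/W(x)$, and hence

$$\sum\frac{G^2}{wW}\le\frac{16\sigma^2}{\kappa M}\le\frac{96M}{\kappa t}.$$

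After the move, $\mathsf h^2(H_0,H_1)\le2\chi+192M/(\kappa t)\le196M/(\kappa t)$. Dividing by $2m(x)$ shows that the two conditional laws of a pending label have affinity at least

$$1-196/(\kappa^2t)\ \ge\ 1-K_0/t.\tag{14}$$

It remains to check the effect on the ledger. For measures with masses $a_0,a_1$ and normalized affinity $\varrho$,

$$\mathsf h^2=(\sqrt{a_0}-\sqrt{a_1})^2+2\sqrt{a_0a_1}\,(1-\varrho).$$

The move only scales one revealed part down, so the second term is still bounded by (13). The new revealed masses differ by $|\Delta(x)|$ and both exceed $W(x)/4$. So the first term is at most $\Delta(x)^2/W(x)$. The entry "pending with feature $x$" contributes nothing, because its two probabilities agree.

### D.2 The full adaptive transcript

Under each hypothesis, withhold cases independently, with probabilities $H_0/P$ and $H_1/Q$ respectively. Summing the contributions in D.1 shows that one ledger entry has affinity at least $1-D_\eta-A_t$.

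Fix an audit and its seed. On ledgers with more than $b$ pending cases, let it make no queries and accept. Given the ledger, pending labels are independent. After any history, the next query is the same under both hypotheses, and its answer has affinity at least (14). By induction and (12), the full transcript has affinity at least

$$(1-c\ell/n)^n(1-K_0/t)^k\ge\exp\{-2c(1+K_0)\ell\}\ge\delta^{1/8}.$$

The two error probabilities sum to at least half the squared affinity. So, also after averaging over the seed, their sum is at least $\delta^{1/4}/2\ge2.3\delta$.

Finally we enforce the bound $b$. By (12), $\sum_xM(x)\le\sqrt t\,\eta+tD\le2\beta$. Each case is thus pending with probability at most $0.06\beta$. The chance of more than $b$ pending cases is at most

$$\binom nb(0.06\beta)^b\le e^{-b}\le\delta^3 .$$

On that event, withhold nothing. The resulting masks are legal, and the error probabilities sum to at least $2.3\delta-2\delta^3>2.2\delta$. Hence $\mathrm{Err}(n,b,k)>\delta$.

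If $t=b/\ell$, then (12) gives $nD\le c\ell$. Even the complete cohort then has affinity at least $(1-D/2)^n\ge\delta^{1/8}$. The conclusion follows for every $k$. This proves Theorem 3(b). □

### D.3 Corollary 3

For the upper bound, take any pair. It has $\sum|\Delta|\ge2\epsilon$. If $t\ge\beta^2/\epsilon^2$, then $\sum W|f_\eta|\ge\epsilon$, and Cauchy–Schwarz gives $D_\eta\ge\epsilon^2/2$.

Separately, either $\mathbb EX$ or $\mathbb E(Y-X)$ differs between the two laws by at least $\epsilon/2$. The first case gives $A_t\ge\epsilon^2/8$. The second gives $D\ge\epsilon^2/(8e_0)$, by Cauchy–Schwarz. So $I(t)\ge400$ at

$$t=\max\big\{1,\ \min(\beta^2,\,3200\beta e_0)/\epsilon^2\big\}\le b/\ell,$$

and Theorem 3(a) applies.

For the lower bound, let $P$ give masses $a-e_0/2$, $e_0/2$ and $1-a$ to $(X,Y)=(1,1)$, $(0,1)$ and $(0,0)$. Obtain $Q$ by moving mass $\epsilon$ from $(0,0)$ to $(0,1)$. The feature marginals agree, $\sum|\Delta|=2\epsilon$, $W(0)\ge1$, and $D=d(0)\le2\epsilon^2/e_0$.

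Take $t=(c/4)\beta\min\{\beta,e_0\}/\epsilon^2$. Then $D_{\beta/\sqrt t}=A_t=0$ and $I(t)\le c/2$. If $t\ge t_0$, Theorem 3(b) gives $k_\star>ct\ell$. Otherwise the claimed lower bound is of order $\ell$ and holds trivially. □
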